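\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\En}{\mathcal E}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\title{Mode Energies in High Dimension:\\
A Conditioning Transition and One Basis for Every Observation Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can the $r$ energies of an invertible mode basis reveal about a
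regime when $r$ is large and the decoder is unrestricted? We show that the
answer undergoes a phase transition at a finite condition number. Below
$(1+\sqrt2)/\sqrt3\approx1.39$, every basis retains the information of only
$O(r)$ quadratic features. Above $(1+\sqrt3)/\sqrt2\approx1.93$, some bases
retain order $r^2$. One family of Gaussian regimes is classified with
accuracy tending to zero by all bases of the first kind, even those designed
for it, and with accuracy tending to one by a basis of the second kind. The
impossibility result follows from a dimension-free conditional Stein
inequality that needs no randomness or incoherence. We also construct one
sparse basis of condition number at most $\kappa$ whose Bayes log-loss gap is
$O(1/\kappa)$ simultaneously for all centered Gaussian families and all noise
covariances. The constant depends only on the number of regimes and the
spectral range of the observed covariances. This order is optimal in every
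dimension $r\ge2$.
\end{abstract}

\section{Introduction}
Kernel Mode Decomposition represents a signal by signed mode coordinates
\cite{OSY}. A classifier often keeps only their squares. Hamzi and Owhadi
\cite{HO} asked when these energies determine the posterior law of a regime,
and whether a single representation can serve all observation qualities.
Their answers for exact sufficiency are mostly negative. Under freely varying
correlated noise, no fixed energy basis is sufficient for two distinct
centered Gaussian regimes, and a linear log-odds decoder needs all $r(r+1)/2$
quadratic features \cite[Corollary 4.2 and Theorem 4.4]{HO}.

They also found that conditioning matters. For a particular family of three
regimes in two coordinates, the best basis of condition number at most
$\kappa$ loses order $1/\kappa$ nats \cite[Corollary 3.6]{HO}. In two
coordinates, however, the energies omit only one relative sign. In $r$
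coordinates they omit $r-1$, and the example does not indicate whether a
condition number independent of $r$ can recover any substantial part of that
information.

\subsection{The question and the results}
We ask what an arbitrary decoder can extract from
\[
 \En_T(z)=\bigl((Tz)_1^2,\ldots,(Tz)_r^2\bigr),\qquad
 \cond(T)=\|T\|_\op\|T^{-1}\|_\op\le\kappa,
\]
when $\kappa$ is fixed and $r$ is large. Two constants recur:
\[
 \kappa_-=\frac{1+\sqrt2}{\sqrt3}=1.393\ldots,\qquad
 \kappa_+=\frac{1+\sqrt3}{\sqrt2}=1.931\ldots.
\]

\begin{enumerate}[leftmargin=*,itemsep=4pt]
\item \textbf{An obstruction for every well-conditioned basis
(Section~\ref{sec:low}).}
Theorem~\ref{thm:stein} is a Stein inequality conditional on the energies,
valid for every matrix with condition number below $\kappa_-$. It limits
any decoder to the information of $O(r)$ quadratic features
(Corollary~\ref{cor:overlap}). It also rules out noisy phase retrieval for
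every sensing matrix below an explicit operator norm
(Corollary~\ref{cor:pr}).
\item \textbf{A transition in regime inference
(Section~\ref{sec:transition}).}
Theorem~\ref{thm:transition} constructs regimes that no basis below
$\kappa_-$ can identify while the signal-to-noise ratio is $o(\sqrt r)$.
A basis above $\kappa_+$ identifies the same regimes once that ratio grows
faster than $\log r$. Signed coordinates need the same growth.
\item \textbf{One basis for every observation quality
(Section~\ref{sec:universal}).}
Theorem~\ref{thm:universal} gives a basis that depends only on $r$ and
$\kappa$ and loses $O(1/\kappa)$ nats, uniformly in the dimension, the regime
covariances and the noise covariance within a fixed spectral range. No
basis improves this order.
\end{enumerate}

\subsection{Relation to earlier work}
Recovering a vector from energies is phase retrieval. With $r+1$ generic
exact measurements, almost every vector is determined up to sign
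\cite{Mixon}. An invertible basis always leaves $2^r$ candidates, so its
information is statistical. Thresholds for weak recovery, meaning nonvanishing
correlation with the signal, are known for Gaussian and some Haar designs
\cite{MM,BKMMZ,DMM}. Maillard, Loureiro, Krzakala and Zdeborov\'a
\cite{MLKZ} derived the algorithmic threshold for orthogonally invariant
designs, and Zhang, Ji, Venkataramanan and Mondelli \cite{ZJVM} proved that
spectral estimators attain it. Ma, Xu and Maleki \cite{MXM} showed that an
uneven spectrum helps message passing. For a real square design, the
criterion \cite[equation (13)]{MLKZ} says that the second moment of the
squared singular values exceeds $3/2$ times their squared mean. The largest
such ratio at condition number $\kappa$ is $(\kappa+\kappa^{-1})^2/4$, which
gives $\kappa_+$. Proposition~\ref{prop:spectral} therefore belongs to that
theory, and we include a direct proof of the case we need. The impossibility
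theorems in these works use the randomness of the design. Ours covers every
matrix, including one chosen with knowledge of the regimes.

Given its absolute values, the signs of a Gaussian vector follow an Ising
law; see \cite{LW}. Ising models with an interaction matrix of small norm
have strong decorrelation properties \cite{BB,EKZ}. Those criteria do not
give a dimension-free threshold here, because the interactions are multiplied
by the observed absolute values, whose maximum grows with $r$. We start from
the integration by parts behind the random-walk representation of Brydges,
Fr\"ohlich and Spencer \cite{BFS}. The new step is to control the resulting
equation by a Hardy inequality under the law of the energies.

The basis in Section~\ref{sec:universal} borrows the idea of reading relative
signs along an expander from Alexeev, Bandeira, Fickus and Mixon \cite{ABFM}.
Their edge measurements are redundant. Here each edge also carries a new
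coordinate, which keeps the basis square. We bound the resulting errors by a
Peierls argument of the kind used in \cite{GRSY}.

\subsection{Organization}
Section~\ref{sec:low} treats well-conditioned bases, and
Section~\ref{sec:transition} proves the transition.
Section~\ref{sec:universal} is independent of both and treats changing
observation quality. Section~\ref{sec:discussion} states what remains open,
and Section~\ref{sec:conclusion} concludes.

\section{Information retained by a well-conditioned basis}
\label{sec:low}

\subsection{An effective number of quadratic features}
We write $|x|$ for Euclidean length and $\|X\|_p=(\E|X|^p)^{1/p}$.
Logarithms are natural. Let $G\sim\N(0,I_r)$, and let $G'$ be a conditionally
independent copy of $G$ given $\En_T(G)$. Define
\[
 \chi=\E[GG^\top\mid\En_T(G)],\qquad N(T)=\tfrac12\E\|\chi-I\|_F^2 .
\]
Then $2N(T)+r=\E\|\chi\|_F^2=\E\langle G,G'\rangle^2$.

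To interpret $N(T)$, take an orthonormal basis $(B_j)$ of the symmetric
matrices. The variables $Q_j=(G^\top B_jG-\tr B_j)/\sqrt2$ are orthonormal
scores for perturbations of the covariance, and
\[
 N(T)=\sum_j\Var\E[Q_j\mid\En_T(G)].
\]
Each summand is the fraction of Fisher information retained in one direction.
Thus $N(T)\le r(r+1)/2$. The energies themselves span $r$ directions, so
$N(T)\ge r$, with equality for orthogonal $T$.

\subsection{A conditional Stein inequality}
Stein's identity states that $\E[Gg(G)]=\E[\nabla g(G)]$. It fails after
conditioning on the energies, but an inequality survives. We need one
estimate on the half-line.

\begin{lemma}[Hardy inequality for a rapidly decreasing weight]
\label{lem:hardy}
Let $q,w\in C^1[0,\infty)$ satisfy $q(0)=0$, $w>0$ and $w'(x)\le-xw(x)$. Then
\[
 \frac29\int_0^\infty x^2q^2w\,dx\le\int_0^\infty(q')^2w\,dx .
\]
\end{lemma}
\begin{proof}
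The positive function $\psi(x)=1/x+x/3$ satisfies
$\psi'-x\psi+\psi^2=-2x^2/9$. Therefore
\begin{align*}
 0\le(q'-\psi q)^2w
 &=(q')^2w-(q^2\psi w)'+q^2\{(\psi w)'+\psi^2w\}\\
 &\le(q')^2w-(q^2\psi w)'-\tfrac29x^2q^2w .
\end{align*}
Integrate over $(0,R)$. The function $q^2\psi w$ tends to zero at the origin
and is nonnegative at $R$. Let $R\to\infty$.
\end{proof}

\begin{theorem}[Stein inequality given the energies]
\label{thm:stein}
Let $\cond(T)\le\kappa<\kappa_-$ and put $L=2\kappa^2/(\kappa_-^2-\kappa^2)$.
In every dimension, every polynomial $g$ satisfies
\begin{equation}
 \bigl\|\E[Gg(G)\mid\En_T(G)]\bigr\|_2
 \le L\,\bigl\|\E[\nabla g(G)\mid\En_T(G)]\bigr\|_2 .
 \label{eq:stein}
\end{equation}
\end{theorem}
\begin{proof}
Rescale so that $\|T\|_\op=1$. Then $X=TG$ has a Gaussian density $p$ whose
precision satisfies $I\preceq P\preceq\kappa^2I$. Conditioning on the energies
is conditioning on $a=(|X_1|,\ldots,|X_r|)$. This vector has density
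\[
 \bar p(a)=\sum_{\sigma\in\{\pm1\}^r}p(\sigma a)
\]
on the positive orthant, where $\sigma a$ is the coordinatewise product. With
$f(x)=g(T^{-1}x)$, set
\[
 m=\E[Xf(X)\mid a],\qquad s=\E[\nabla f(X)\mid a],\qquad
 \varphi_i(a)=\sum_\sigma\sigma_i\,(fp)(\sigma a).
\]
Both $m$ and $s$ are square integrable. The function $\varphi_i$ is smooth
and vanishes at $a_i=0$. Since $\nabla p(x)=-p(x)Px$, we have
\[
 a_i\varphi_i=\bar p\,m_i,\qquad \partial_i\varphi_i=\bar p\,(s-Pm)_i .
\]
Taking $b=(1+\kappa^2)/2$ gives
\begin{equation}
 \partial_i\varphi_i+ba_i\varphi_i=\bar p\,\bigl(s+(bI-P)m\bigr)_i .
 \label{eq:sd}
\end{equation}

Fix all coordinates of $a$ except $a_i$, and pair the terms of $\bar p$ that
differ only in $\sigma_i$. This writes $e^{P_{ii}a_i^2/2}\bar p$ as a positive
combination of functions $\cosh(ha_i)$. Each is nondecreasing for $a_i\ge0$,
whatever the sign of $h$. Hence
\[
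 \partial_i\log\bar p\ge-P_{ii}a_i\ge-\kappa^2a_i .
\]
It follows that $w=e^{-ba_i^2}/\bar p$ satisfies $\partial_iw\le-a_iw$. Apply
Lemma~\ref{lem:hardy} with this weight and $q=e^{ba_i^2/2}\varphi_i$, and
integrate over the other coordinates. By \eqref{eq:sd}, the result is
\[
 \tfrac29\,\E m_i^2\le\E\bigl(s+(bI-P)m\bigr)_i^2 .
\]
Sum over $i$ and use $\|bI-P\|_\op\le(\kappa^2-1)/2$ to obtain
\[
 \frac{\sqrt2}{3}\|m\|_2\le\|s\|_2+\frac{\kappa^2-1}{2}\|m\|_2 .
\]
Since $\kappa_-^2=1+2\sqrt2/3$, this says
$\|m\|_2\le2\|s\|_2/(\kappa_-^2-\kappa^2)$. Finally,
$\E[Gg(G)\mid a]=T^{-1}m$ and $s=T^{-\top}\E[\nabla g(G)\mid a]$, and
$\|T^{-1}\|_\op\le\kappa$.
\end{proof}

\subsection{The feature budget of an arbitrary decoder}

\begin{corollary}[Posterior copies are nearly orthogonal]
\label{cor:overlap}
Under the assumptions of Theorem~\ref{thm:stein},
$N(T)\le(L^2-1)r/2$ and
\begin{equation}
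 \E e^{t\langle G,G'\rangle}\le(1-L^2t^2)^{-r/2}\qquad(|t|<1/L).
 \label{eq:mgf}
\end{equation}
\end{corollary}
\begin{proof}
Let $j$ be odd. Square \eqref{eq:stein} for $g(x)=x_{i_1}\cdots x_{i_j}$ and
sum over all index tuples. The left side becomes
$\E\langle G,G'\rangle^{j+1}$. For the right side, use
\[
 \sum_i\partial_{x_i}\partial_{x_i'}\langle x,x'\rangle^j
 =j(r+j-1)\langle x,x'\rangle^{j-1}.
\]
Thus
$\E\langle G,G'\rangle^{j+1}\le L^2j(r+j-1)\E\langle G,G'\rangle^{j-1}$.
The case $j=1$ bounds $N(T)$. Induction gives
\[
 \frac{\E\langle G,G'\rangle^{2n}}{(2n)!}
 \le L^{2n}\,\frac{(r/2)(r/2+1)\cdots(r/2+n-1)}{n!}.
\]
The conditional law of $G'$ is symmetric, so the left side of \eqref{eq:mgf}
equals $\E\cosh(t\langle G,G'\rangle)$. Summing the binomial series proves
\eqref{eq:mgf}.
\end{proof}

For two independent standard Gaussian vectors, \eqref{eq:mgf} is an equality
with $L=1$. Sharing all $r$ energies thus changes the scale of their inner
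product by at most a constant. The bound on $N(T)$ also shows that each such
basis retains at most a fraction $L^2/r$ of the Fisher information of some
covariance contrast.

\begin{corollary}[Noisy phase retrieval with an arbitrary matrix]
\label{cor:pr}
Let $A$ be a real $m\times n$ matrix with $\|A\|_\op^2<2\sqrt2/3$. Let
$x\sim\N(0,I_n)$ and $\xi\sim\N(0,I_m)$ be independent. Every unit vector
$\hat x$ computed from the absolute values of $Ax+\xi$ satisfies
\[
 \E\langle\hat x,x\rangle^2\le1+L\sqrt n,
\]
where $L$ is evaluated at $\kappa^2=1+\|A\|_\op^2$.
\end{corollary}
\begin{proof}
Write $Ax+\xi=TG$ with $T=(I+AA^\top)^{1/2}$. Then $x-RG$ is independent of
$G$ for the contraction $R=A^\top T^{-1}$. Consequently
$\E[xx^\top\mid\En_T(G)]=I+R(\chi-I)R^\top$. For linear $g$,
\eqref{eq:stein} gives $\E|(\chi-I)v|^2\le\E|\chi v|^2\le L^2|v|^2$.
Applying this to the columns of $R^\top$ yields
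$\E\|R(\chi-I)R^\top\|_F^2\le L^2n$, which proves the claim.
\end{proof}

Weak recovery would require $\E\langle\hat x,x\rangle^2$ of order $n$. The
corollary excludes it for any number of measurements.

\section{A transition in regime inference}
\label{sec:transition}

\subsection{Recovery above the upper threshold}
Fix $\kappa>\kappa_+$, and put $\tau=1/(1+\kappa^2)$ and $\beta=1-2\tau$.
The condition on $\kappa$ is equivalent to $3\beta^2>1$. Let $\Pi$ project
onto a uniformly random subspace $V$ of dimension $n=\lfloor\tau r\rfloor$,
and set
\[
 T=I+(\kappa-1)\Pi .
\]
For an input $z\ne0$, define
\[
 y=\frac{Tz}{|Tz|},\qquad \phi(e)=\frac{1-\beta e}{1+\beta e},\qquad
 \Phi=\diag(\phi_1,\ldots,\phi_r),\quad \phi_i=\phi(ry_i^2).
\]
Let $\hat x$ be a unit vector in $V$ minimizing $x^\top\Phi x$. It is computed
from $T$ and $\En_T(z)$ and is unchanged when $z$ is rescaled. Estimators of
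this type are studied in \cite{MM,ZJVM}.

\begin{proposition}[Spectral recovery]
\label{prop:spectral}
There is $\rho=\rho(\kappa)>0$ such that, for a standard Gaussian input $G$
independent of $T$,
$\Prob(|\langle\hat x,G\rangle|\ge\rho|G|)\to1$ as $r\to\infty$.
\end{proposition}
\begin{proof}
We show that $\Phi$ is uniformly positive on the part of $V$ orthogonal to
$G$, but not on all of $V$. Limits of random quantities are in probability.

\emph{Scalar identities.}
Let $e$ be the square of a standard normal variable, write $\phi=\phi(e)$,
and put $F(s)=\E(1+s\phi)^{-1}$. This function is strictly convex on $[0,1]$,
with
\[
 F(0)=1,\qquad F(1)=\frac{1+\beta}2=1-\tau,\qquad
 F'(1)=\frac{3\beta^2-1}4>0 .
\]
Hence $F(s_0)=1-\tau$ for a unique $s_0\in(0,1)$, and $F<1-\tau$ on
$(s_0,1)$. The identities
\[
 \beta e=\frac2{1+\phi}-1,\qquad
 \frac{1-s}{(1+\phi)(1+s\phi)}=\frac1{1+\phi}-\frac s{1+s\phi}
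\]
give $\E[e/(1+s_0\phi)]=(1-\tau)/\beta$.

\emph{The subspace given the observation.}
Write $v=\Pi G/|\Pi G|=\sqrt\omega\,y+\sqrt{1-\omega}\,w$, where $w$ is a
unit vector orthogonal to $y$. Then $\omega=|\Pi TG|^2/|TG|^2\to1/2$. By
rotation invariance, $(y,w)$ is a uniform orthonormal pair. Given
$(y,w,\omega)$, the space $V'=V\cap v^\perp$ is uniform among the
$(n-1)$-dimensional subspaces of $\{y,w\}^\perp$. We may therefore realize it
as $V_0\cap\{y,w\}^\perp$, where $V_0$ is the column space of an independent
$r\times(n+1)$ standard Gaussian matrix $H$.

Put $U=[y\ w]$. The entries of $U$ tend to zero uniformly,
$\min_i\phi_i\to-1$, and the empirical law of the $\phi_i$ tends to the law
of $\phi$. The law of large numbers also gives
\begin{equation}
 U^\top(I+s_0\Phi)^{-1}U\to\Theta:=\diag\bigl((1-\tau)/\beta,\ 1-\tau\bigr).
 \label{eq:theta}
\end{equation}

\emph{Positivity on $V_0$.}
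Choose $s_1\in(s_0,1)$ and $\eta\in(0,1)$ with $s_1(1+\eta)<1$ and
$\E(1+s_1(\phi-\eta))^{-1}<1-\tau$. A unit vector with $x^\top\Phi x\le\eta$
satisfies $x^\top Rx\le1$ for $R=I+s_1(\Phi-\eta I)\succ0$. The set of such
vectors has Gaussian width at most $(\tr R^{-1})^{1/2}$. With probability
tending to one, this is at most $\sqrt{(1-\tau-c)r}$ for some fixed $c>0$.

Gordon's theorem \cite{Gordon} states that a uniform subspace of codimension
$k$ meets a closed subset of the sphere of Gaussian width $W<\sqrt{k-1}$ with
probability at most $\frac72\exp\{-(\sqrt{k-1}-W)^2/18\}$. Thus
$\Phi\succeq\eta I$ on $V_0$, outside an event of exponentially small
conditional probability. The same holds after any one entry of $\Phi$ is set
to zero. The least singular value of $H$ is of order $\sqrt r$. So, with
probability tending to one,
\[
 M=H^\top\Phi H\succeq\eta H^\top H\succeq crI,\qquad
 M_i=M-\phi_ih_ih_i^\top\succeq crI\quad\text{for all }i,
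\]
where $h_i^\top$ are the rows of $H$. We work on this event.

\emph{The inverse on $V_0$.}
Let $X=HM^{-1}H^\top$, so that $0\preceq X\preceq\eta^{-1}I$. Put
$s=\tr M^{-1}$ and $q_i=h_i^\top M_i^{-1}h_i$. The row $h_i$ is independent
of $M_i$, and $M_i^{-1}-M^{-1}$ has rank at most one and norm $O(1/r)$.
Concentration of Gaussian quadratic forms gives $\max_i|q_i-s|\to0$. The
Sherman--Morrison formula gives
\[
 X_{ii}^{-1}=q_i^{-1}+\phi_i .
\]
Choosing $i$ with $\phi_i\to-1$ shows that $s\le(1+\eta)^{-1}+o(1)$. The
identity $\tr(\Phi X)=n+1$ now yields $F(s)\to1-\tau$, and hence $s\to s_0$.

Changing the signs of rows of $H$ preserves its law and all the matrices
$M,M_i$. For $u,u'\in\{y,w,\Phi y,\Phi w\}$, averaging over these signs bounds
the mean square of $\sum_{i\ne j}u_iX_{ij}u'_j$ by
$2\eta^{-2}\max_iu_i^2\to0$. Thus $X$ can be replaced by
$s_0(I+s_0\Phi)^{-1}$ between any two of these vectors. By \eqref{eq:theta},
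\begin{equation}
 U^\top XU\to s_0\Theta,\qquad U^\top X\Phi U\to I-\Theta,\qquad
 U^\top(\Phi-\Phi X\Phi)U\to\frac{I-\Theta}{s_0}.
 \label{eq:limits}
\end{equation}

\emph{A test vector.}
Put $b=(U^\top XU)^{-1}U^\top X\Phi v$ and $x=v+X(Ub-\Phi v)$. Then
$x-v\in V'$, so $x\in V$ and $|x|\ge1$. Since $X\Phi$ is the identity on
$V_0$, we have $(x-v)^\top\Phi x=0$. Equation \eqref{eq:limits} and
$\omega\to1/2$ give
\[
 x^\top\Phi x=v^\top\Phi x\to\frac{\tr(\Theta^{-1}-I)}{2s_0}
 =\frac1{2s_0}\Bigl(\frac{1+\beta}{1-\tau}-2\Bigr)=0 .
\]
Therefore $\hat x^\top\Phi\hat x\le o(1)$. If
$\alpha=\langle\hat x,v\rangle$, positivity on $V'$ and $\|\Phi\|_\op\le1$
give
\[
 \hat x^\top\Phi\hat x\ge\eta(1-\alpha^2)-2|\alpha|-\alpha^2\ge\eta-4|\alpha|.
\]
So $|\alpha|\ge\eta/5$ with probability tending to one. Finally,
$\langle\hat x,G\rangle=\alpha|\Pi G|$ and $|\Pi G|/|G|\to\sqrt\tau$.
\end{proof}

For each fixed $T$, we have
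$2N(T)+r\ge(\E\,\hat x^\top\chi\hat x)^2=(\E\langle\hat x,G\rangle^2)^2$.
Some bases of condition number $\kappa>\kappa_+$ therefore have $N(T)$ of
order $r^2$. Together with Corollary~\ref{cor:overlap}, this proves that
\begin{equation}
 \kappa_c:=\sup\Bigl\{\kappa\ge1:\sup_{\cond(T)\le\kappa}N(T)=o(r^2)\Bigr\}
 \quad\text{satisfies}\quad\kappa_-\le\kappa_c\le\kappa_+ .
 \label{eq:critical}
\end{equation}

\subsection{The same regimes on both sides of the transition}
Let the label $Y$ be uniform on $\{1,\ldots,K\}$, and observe
\begin{equation}
 Z=A\mu_Y+\xi,\qquad A\sim\N(0,1),\quad\xi\sim\N(0,I_r),
 \label{eq:spike}
\end{equation}
with $Y,A,\xi$ independent. Regime $k$ excites one known waveform with a
random amplitude. Its observed law is $\N(0,I+\mu_k\mu_k^\top)$.

\begin{theorem}[Accuracy zero and accuracy one]
\label{thm:transition}
Fix $1\le\kappa_1<\kappa_-$ and $\kappa_2>\kappa_+$. Let $\theta=\theta_r$
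satisfy $\theta/\log r\to\infty$ and $\theta/\sqrt r\to0$. For all large $r$
there are $K=r^3$ waveforms with $\theta/2\le|\mu_k|^2\le2\theta$ for which
the following hold.
\begin{enumerate}
\item For every $T$ with $\cond(T)\le\kappa_1$, every classifier based on
$\En_T(Z)$ has accuracy at most $C\theta/\sqrt r$, where $C$ depends only on
$\kappa_1$.
\item For some $T$ with $\cond(T)=\kappa_2$, the classifier that maximizes
$|\langle\hat x,\mu_k\rangle|$ has accuracy tending to one.
\end{enumerate}
\end{theorem}
\begin{proof}
Draw the waveforms independently from $\N(0,(\theta/r)I)$. Their lengths all
lie in the stated range with probability tending to one. We show that each
assertion also holds with probability tending to one.

\emph{A fixed well-conditioned basis.}
Let $\cond(T)\le\kappa_1$, and let $L$ be the corresponding constant in
Theorem~\ref{thm:stein}. The likelihood ratio of the energies under $\N(m,I)$
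against $\N(0,I)$ is
\[
 \lambda_m=\E[e^{\langle m,G\rangle-|m|^2/2}\mid\En_T(G)].
\]
Its second moment is $\E\exp\{\langle m,G+G'\rangle-|m|^2\}$. Average over
$m\sim\N(0,tI)$ and put $u=t/(1+2t)$. If $3Lu<1$, H\"older's inequality with
three factors and \eqref{eq:mgf} give
\[
 \E\lambda_m^2=(1-2u)^{r/2}\,\E e^{u|G+G'|^2/2}
 \le(1-2u)^{r/2}(1-3u)^{-r/3}(1-9L^2u^2)^{-r/6}.
\]
The terms linear in $u$ cancel in the logarithm. Hence
$\E(\lambda_m-1)^2\le Crt^2$ whenever $rt^2$ is below a small constant. Since
$\E|\lambda_m-1|\le2$, it follows that
\begin{equation}
 \E|\lambda_m-1|\le C\sqrt r\,t\qquad\text{for all }t\ge0 .
 \label{eq:tv}
\end{equation}
Let $\delta(T,\mu)$ be the total variation distance between the energy laws
under $\N(0,I+\mu\mu^\top)$ and $\N(0,I)$. Condition on the amplitude and
apply \eqref{eq:tv} with $t=A^2\theta/r$. Convexity gives
$\E\delta(T,\mu_k)\le C\theta/\sqrt r$.

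\emph{All well-conditioned bases.}
We use a net argument, as in the locking of quantum information \cite{HLSW}.
Normalize $\|T\|_\op=1$. The admissible matrices have an $r^{-3}$-net in
operator norm with at most $(3r^3)^{r^2}$ elements. At each net point,
Hoeffding's inequality shows that
\[
 \frac1K\sum_k\delta(T,\mu_k)\le\frac{C\theta}{\sqrt r}
 +2\sqrt{\frac{\log r}r}
\]
fails with probability at most $e^{-8r^2\log r}$. It therefore holds on the
whole net with probability tending to one.

For $I\preceq\Sigma\preceq rI$, replacing $T$ by its nearest net point changes
$T\Sigma T^\top\succeq\kappa_1^{-2}I$ by at most $2r^{-3/2}$ in Frobenius
norm. By Pinsker's inequality, the Gaussian law with this covariance changes
by $O(r^{-3/2})$ in total variation, and so does $\delta(T,\mu_k)$. Thus
$K^{-1}\sum_k\delta(T,\mu_k)\le C\theta/\sqrt r$ for all admissible $T$. Any
classifier has accuracy at most $K^{-1}+K^{-1}\sum_k\delta(T,\mu_k)$, which
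proves assertion 1.

\emph{The second basis.}
Choose $T$ as in Proposition~\ref{prop:spectral}, independently of everything
else, and put $t=\theta/r$. Averaging over the waveforms makes $Z$ isotropic
Gaussian given $A$. Hence $|\langle\hat x,Z\rangle|\ge\rho|Z|$ with
probability tending to one. Given $(Y,A,Z,T)$, the variable
$\langle\hat x,\mu_Y\rangle/\sqrt t$ is normal with variance at most one and
mean
\[
 \frac{A\sqrt t\,\langle\hat x,Z\rangle}{1+tA^2}.
\]
With probability tending to one, this mean has absolute value at least
$\rho|A|\sqrt\theta/2\ge4\sqrt{\log r}$. For $k\ne Y$, the variables
$\langle\hat x,\mu_k\rangle/\sqrt t$ are standard normal, and with probability
tending to one they are all smaller than $3\sqrt{\log r}$ in absolute value.
The expected classification error thus tends to zero. Markov's inequality
proves assertion 2.
\end{proof}

The growth condition in assertion 2 is necessary even for signed coordinates.
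Given $A=a$, their information about $Y$ is at most $a^2\theta$. If
$\theta=O(\log r)$, Fano's inequality on the event that $|A|$ is small keeps
the error bounded away from zero.

\section{One basis for every observation quality}
\label{sec:universal}
Return to the observation model of \cite{HO}. There are $K$ regimes with
positive priors $\pi_k$ and latent covariances $\Gamma_k$. The decoder knows
these and the noise covariance $D$, and
\[
 Z\mid Y=k\sim\N(0,\Sigma_k),\qquad\Sigma_k=\Gamma_k+D .
\]
The Bayes log-loss gap is $\Delta(T)=I(Y;Z)-I(Y;\En_T(Z))$. Say that the
family has \emph{spectral range} $\Lambda$ if
$\lambda I\preceq\Sigma_k\preceq\Lambda\lambda I$ for all $k$ and some
$\lambda>0$. Throughout this section, $C$ denotes a constant depending only
on $\Lambda$.

\begin{theorem}[A dimension-free conditioning rate]
\label{thm:universal}
For every $r\ge2$ and $\kappa\ge1$ there is a matrix $T_{r,\kappa}$, with
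condition number at most $\kappa$ and at most three nonzero entries per row,
such that
\begin{equation}
 \Delta(T_{r,\kappa})\le\frac{C(K-1)}\kappa
 \label{eq:upper}
\end{equation}
for all priors, latent covariances and noise covariances with spectral range
$\Lambda$. For two equally likely regimes, moreover,
$\Delta(T_{r,\kappa})\le C\,I(Y;Z)/\kappa$.

Conversely, there is an absolute constant $c>0$ such that every $T$ with
$\cond(T)\le\kappa$ has $\Delta(T)\ge c/\kappa$ for some three-regime family
of spectral range $3$.
\end{theorem}

The proof occupies the rest of the section. By scaling, we take $\lambda=1$
for the upper bounds.

\subsection{The basis and its decoder}
There are absolute constants $d_0\ge2$ and $h\in(0,1]$ such that, for every
$n$, some graph on $n$ vertices has degrees at most $d_0$ and satisfies
$|\partial S|\ge h|S|$ whenever $|S|\le n/2$; see \cite{Alon}. Here
$\partial S$ is the set of edges leaving $S$. Take such a graph with
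$n=\max(1,\lfloor r/d_0\rfloor)$.

Assign one coordinate to each vertex and one to each edge. Attach each
remaining coordinate to a single vertex, distributing them evenly. The
coordinates that are not vertices are called \emph{links}. A link has one or
two endpoints, and each vertex meets at most $d=3d_0$ links. For
$0<\epsilon\le1$ define
\begin{equation}
 (Tz)_v=z_v\quad\text{for a vertex }v,\qquad
 (Tz)_e=\sum_{v\in e}z_v+\epsilon z_e\quad\text{for a link }e .
 \label{eq:basis}
\end{equation}
The incidence matrix has norm at most $\sqrt{2d}$, so
$\cond(T)\le\kappa_0/\epsilon$ with $\kappa_0=(1+\sqrt{2d})^2$. Let
$T_{r,\kappa}$ be this matrix with $\epsilon=\kappa_0/\kappa$ if
$\kappa\ge\kappa_0$, and the identity otherwise. Because
$\Delta\le I(Y;Z)\le K-1$, it suffices to prove the upper bounds when
$\epsilon$ is smaller than a constant depending on $\Lambda$. We assume this
below.

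The \emph{local vector} of a link consists of its coordinate and those of its
endpoints. The local vector of a vertex is its own coordinate. Give each link
$e$ an anchor $u(e)$ among its endpoints, and put $u(v)=v$ for a vertex. The
decoder has three steps.
\begin{enumerate}
\item At each link $e$, consider the local vectors compatible with the
energies of $e$ and its endpoints. Select one with least $|z_e|$. Almost
everywhere it is unique up to overall sign. At an edge, it proposes a
relative sign for the endpoints.
\item Choose vertex signs that minimize the total weight of violated
proposals. The weights $w_e\in[1,2]$ are fixed and linearly independent over
$\mathbb Q$, so the minimizer is unique up to overall sign. Combine these
signs with the observed magnitudes to define $\hat z_v$.
\item At each link, orient the selected local vector so that its anchor
coordinate is $\hat z_{u(e)}$. Its link coordinate defines $\hat z_e$.
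\end{enumerate}
The pair $\pm\hat z$ is a function of $\En_T(z)$. For the analysis, choose its
sign so that the set $S$ of vertices with a wrong sign has at most $n/2$
elements. In a tie, exclude a fixed vertex from $S$. The error $f=\hat z-z$
is then an odd function of $z$, and $|f_j|\le2|z_j|$.

Call a link $e$ \emph{bad} if some nonempty sum of its endpoint coordinates
has absolute value at most $\epsilon|z_e|$. At an edge $e=\{u,v\}$, with
$z_u$ held fixed, the competitors of $\epsilon z_e$ in step 1 are
\[
 \epsilon z_e+2z_v,\qquad-\epsilon z_e-2z_u,\qquad
 -\epsilon z_e-2(z_u+z_v).
\]
A link with one endpoint has only the second competitor. So step 1 is correct
at every link that is not bad. In particular, $f_j$ is determined by the local
vector of $j$ and by whether $u(j)\in S$. It vanishes unless $u(j)\in S$ or
$j$ is a bad link.

\subsection{Decoding errors are rare and local}
Let $Z\sim\N(0,\Sigma)$ with $I\preceq\Sigma\preceq\Lambda I$. Obtain
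$Z^{(i)}$ by resampling $Z_i$ from its law given the other coordinates. A
superscript $(i)$ on a function means evaluation at $Z^{(i)}$. Let $d_{ij}$
be the graph distance between $u(i)$ and $u(j)$, and put
$a_{ij}=(2d)^{-d_{ij}}$. The symmetric matrix $(a_{ij})$ has row sums, and
hence operator norm, at most $2(d+1)$.

\begin{lemma}[Influence of one coordinate]
\label{lem:influence}
Let $\zeta$ be centered and jointly Gaussian with $(Z,Z^{(i)})$, with variance
at most one. For $p\in\{2,4\}$,
\[
 \E\bigl[|f_j-f_j^{(i)}|^p(1+\zeta^2)\bigr]\le C\epsilon\,a_{ij}^4 .
\]
\end{lemma}
\begin{proof}
Write $S$ and $S'$ for the error sets at $Z$ and $Z^{(i)}$. Call a nonempty
connected vertex set $Q$ \emph{heavy} if, for one of these two inputs, at
least $h|Q|/6$ bad links meet $Q$.

The set $S$ minimizes $\Psi(S)=\sum_{e\in\partial S}\pm w_e$ over all vertex
sets, where the sign is positive exactly when the proposal at $e$ is correct.
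If $S_1$ is a union of components of $S$, comparison with $S\setminus S_1$
gives $\Psi(S_1)\le0$. At least a third of $\partial S_1$ is therefore bad,
which accounts for at least $h|S_1|/3$ links. The same holds for $S'$. Every
component $Q$ of $S\cup S'$ is at least half covered by one of the two sets,
so it is heavy.

Suppose such a component contains neither $u(i)$ nor a neighbor of $u(i)$.
Then the two objective functions have the same coefficients on all edges
meeting $Q$. Exchanging $S\cap Q$ and $S'\cap Q$ and using optimality twice
gives $\Psi(S\cap Q)=\Psi(S'\cap Q)$. Independence of the weights forces these
sets to have the same edge boundary. The graph is connected and $Q$ omits a
vertex, so $S\cap Q=S'\cap Q$.

We deduce that if $f_j\ne f_j^{(i)}$, then $u(j)$ belongs to a heavy set of
size at least $d_{ij}$. If $u(j)\in S\triangle S'$, its component in
$S\cup S'$ qualifies, by the preceding paragraph. Otherwise the local vector
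of $j$ contains coordinate $i$, so $d_{ij}\le1$. One of $f_j,f_j^{(i)}$ is
nonzero. Hence either $u(j)\in S\cup S'$, or $j$ is bad for one of the inputs
and $\{u(j)\}$ is heavy.

Let $H_k$ be the event that $u(j)$ belongs to a heavy set of size $k$. The
joint density of any $m$ coordinates of $Z$ is at most $\Lambda^{m/2}$ times
that of $\N(0,\Lambda I_m)$. Thus $l$ specified links with disjoint endpoints
are all bad with probability at most $(C\epsilon)^l$. A heavy set of size $k$
meets at least $\gamma k$ bad links with disjoint endpoints, where
$\gamma=h/(12d)$. At most $d^{2k}$ connected sets of size $k$ contain $u(j)$,
and each meets at most $dk$ links. For small $\epsilon$,
\[
 \Prob(H_k)\le2\,d^{2k}2^{dk}(C\epsilon)^{\gamma k}\le\epsilon^{\gamma k/2}.
\]

Put $W=(|Z_j|+|Z_j^{(i)}|)^p(1+\zeta^2)$. For $k\ge8/\gamma$, Cauchy--Schwarz
gives $\E[W;H_k]\le C\epsilon^{\gamma k/4}\le C\epsilon^{1+\gamma k/8}$. For
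$k<8/\gamma$, the event $H_k$ forces one of boundedly many links to be bad.
Given the local vector $x$ of that link for the relevant input, Gaussian
regression bounds the mean of $W$ by $C(1+|x|^6)$. The density bound gives
$\E[1+|x|^6;\text{bad}]\le C\epsilon$. For small $\epsilon$ we therefore have
$\E[W;H_k]\le C\epsilon(2d)^{-4k}$ for every $k\ge1$. Sum over
$k\ge\max(1,d_{ij})$.
\end{proof}

The next inequality is the known spectral gap of the Gaussian Gibbs sampler;
see \cite{Amit}.

\begin{lemma}[Variance bound by resampling]
\label{lem:gap}
Every square-integrable $F=F(Z)$ satisfies
$\Var F\le\frac\Lambda2\sum_i\|F-F^{(i)}\|_2^2$.
\end{lemma}
\begin{proof}
Let $P=\Sigma^{-1}$ and $v_i=P^{1/2}e_i/\sqrt{P_{ii}}$. These unit vectors
satisfy $\sum_iv_iv_i^\top\succeq P\succeq\Lambda^{-1}I$. In whitened
coordinates, conditional expectation given all coordinates except $Z_i$ acts
on the $m$th Wiener chaos as $(I-v_iv_i^\top)^{\otimes m}$. For $m\ge1$,
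\[
 \sum_i\bigl\{I-(I-v_iv_i^\top)^{\otimes m}\bigr\}
 \succeq\sum_iv_iv_i^\top\otimes I^{\otimes(m-1)}\succeq\Lambda^{-1}I .
\]
Summing over the chaos expansion bounds $\Var F$ by $\Lambda$ times the sum of
the mean conditional variances. The $i$th of these is
$\frac12\|F-F^{(i)}\|_2^2$.
\end{proof}

\begin{proposition}[Recovery of every quadratic form]
\label{prop:quadratic}
For every symmetric matrix $B$,
\[
 \Var\bigl(\hat Z^\top B\hat Z-Z^\top BZ\bigr)\le C\epsilon\|B\|_F^2 .
\]
\end{proposition}
\begin{proof}
First let $F=\langle b,f\rangle$, which has mean zero by oddness. For
$p\in\{2,4\}$, Lemma~\ref{lem:influence} gives
$\|F-F^{(i)}\|_p\le C\epsilon^{1/p}\sum_ja_{ij}|b_j|$. Hence
$\sum_i\|F-F^{(i)}\|_p^2\le C\epsilon^{2/p}|b|^2$. Applying
Lemma~\ref{lem:gap} to $F$ and to $F^2$ yields
\[
 \|F\|_2^2\le C\epsilon|b|^2,\qquad
 \|F\|_4^4\le\|F\|_2^4+C\epsilon^{1/2}|b|^2\|F\|_4^2 .
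\]
Consequently
\begin{equation}
 \|\langle b,f\rangle\|_p\le C\epsilon^{1/p}|b|\qquad(p=2,4).
 \label{eq:linear}
\end{equation}

Now let $X=\hat Z^\top B\hat Z-Z^\top BZ$, and write $B_j$ for the rows of
$B$. Then
\begin{align*}
 X-X^{(i)}={}&\sum_j(f_j-f_j^{(i)})\langle B_j,Z+Z^{(i)}+f+f^{(i)}\rangle\\
 &+(Z_i-Z_i^{(i)})\langle B_i,f+f^{(i)}\rangle .
\end{align*}
The $j$th summand has $L^2$ norm at most $C\sqrt\epsilon\,a_{ij}|B_j|$. For
the part containing $Z+Z^{(i)}$, this is Lemma~\ref{lem:influence} with $p=2$.
For the part containing $f+f^{(i)}$, use H\"older's inequality, the same lemma
with $p=4$, and \eqref{eq:linear}.

For the last term put $\zeta=Z_i-Z_i^{(i)}$. By exchangeability it suffices to
bound $\|\zeta\langle B_i,f\rangle\|_2$. Resample coordinate $i$ once more,
independently, and call the resulting error $f''$. It is independent of
$\zeta$. Hence \eqref{eq:linear} and Lemma~\ref{lem:influence} give
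\[
 \|\zeta\langle B_i,f\rangle\|_2
 \le\|\zeta\|_2\|\langle B_i,f''\rangle\|_2
 +\sum_j|B_{ij}|\,\|\zeta(f_j-f_j'')\|_2\le C\sqrt\epsilon\,|B_i| .
\]
Thus $\|X-X^{(i)}\|_2\le C\sqrt\epsilon\sum_ja_{ij}|B_j|$.
Lemma~\ref{lem:gap} and the bound on the norm of $(a_{ij})$ finish the proof.
\end{proof}

\subsection{From quadratic forms to log loss}

\begin{lemma}[Reduction to pairs of regimes]
\label{lem:pairs}
Let $\Delta_{kl}$ be the gap for regimes $k,l$ with equal priors. Then
$\Delta\le2\sum_{k<l}(\pi_k+\pi_l)\Delta_{kl}$.
\end{lemma}
\begin{proof}
For a positive vector $q$, put
$\mathsf H(q)=\sum_kq_k\log(\sum_jq_j/q_k)$. With $q_k=\pi_kp_k$, the second
derivative of $p\mapsto\mathsf H(q)$ in direction $v$ is
\[
 -\sum_{k<l}\frac{q_kq_l}{\sum_jq_j}
 \Bigl(\frac{v_k}{p_k}-\frac{v_l}{p_l}\Bigr)^2 .
\]
Each coefficient is at most $(\pi_k+\pi_l)p_kp_l/(p_k+p_l)$. Therefore
$\sum_{k<l}(\pi_k+\pi_l)\mathsf H(p_k,p_l)-\mathsf H(q)$ is concave in $p$.

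Let $p$ be the vector of class densities relative to the mixture law. Its
conditional expectation given the energies is the corresponding vector of
energy densities. The mean of $\mathsf H(q)$ is the Bayes log loss, and the
mean of $\mathsf H(p_k,p_l)$ is twice the Bayes log loss of the pair.
Conditional Jensen's inequality gives the result.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:universal}]
Since $\sum_{k<l}(\pi_k+\pi_l)=K-1$, Lemma~\ref{lem:pairs} reduces
\eqref{eq:upper} to two equally likely regimes with densities $p_0,p_1$. Write
\[
 \ell=\log(p_1/p_0)=Z^\top BZ+\text{constant},\qquad s=\|B\|_F>0 .
\]
We show that $\Delta\le C\epsilon\min(1,s^2)$.

For $0\le t\le1$, let $p_t=e^{t\ell-\psi(t)}p_0$, where $\psi(t)$ normalizes
the density. Each $p_t$ is a centered Gaussian with covariance between $I$ and
$\Lambda I$. Thus $\psi''(t)=\Var_t\ell\in[2s^2,2\Lambda^2s^2]$. Since
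$\psi(0)=\psi(1)=0$, we obtain $\psi(1/2)\le-s^2/4$ and
\begin{equation}
 \max(p_0,p_1)\le e^{|\ell|/2-s^2/4}\,p_{1/2}.
 \label{eq:midpoint}
\end{equation}

Let $X$ be $\hat Z^\top B\hat Z-Z^\top BZ$ minus its mean under $p_{1/2}$.
Then $\ell+X$ is a function of the energies.
Proposition~\ref{prop:quadratic} gives $\Var_tX\le C\epsilon s^2$. The
derivative of $b_t=\E_tX$ is the covariance of $X$ and $\ell$, so
\[
 |b_t|\le C\sqrt\epsilon\,s^2\le s^2/16
\]
for small $\epsilon$.

Use $\ell+X$ as the predicted log odds. With $J(x)=\log(1+e^x)$, the excess
log loss given $Z$ is $R=J(\ell+X)-J(\ell)-J'(\ell)X$. Hence
$\Delta\le(\E_0R+\E_1R)/2$. We have $R\le\min(X^2,|X|)$ and
$J''(x)\le e^{-|x|}$. For $k=0,1$, cover the sample space by three events.
\begin{itemize}
\item On $\{|\ell|\le s^2/4\}$, inequality \eqref{eq:midpoint} bounds the
contribution to $\E_kR$ by
$e^{-s^2/8}\E_{1/2}X^2\le C\epsilon s^2e^{-s^2/8}$.
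\item On $\{|\ell|>s^2/4,\ |X|\le s^2/8\}$, we have $R\le e^{-s^2/8}X^2$. The
contribution is at most $C\epsilon(s^2+s^4)e^{-s^2/8}$.
\item On $\{|X|>s^2/8\}$, we have $|X|\le2|X-b_k|$ and
$R\le\min(1,8/s^2)X^2$. The contribution is at most $C\epsilon\min(1,s^2)$.
\end{itemize}
This proves the claimed bound on $\Delta$, and hence \eqref{eq:upper}.

Finally, relative entropy dominates the squared $L^2$ distance between square
roots of densities. The triangle inequality through the mixture gives
\[
 I(Y;Z)\ge\frac14\int(\sqrt{p_0}-\sqrt{p_1})^2
 =\frac{1-e^{\psi(1/2)}}2\ge\frac{1-e^{-s^2/4}}2 .
\]
Therefore $\Delta\le C\epsilon I(Y;Z)$.
\end{proof}

\subsection{A matching lower bound in every dimension}
We use the following case of \cite[Theorem 3.5]{HO}. Take three equally likely
centered Gaussian regimes in $\R^2$ with precisions
\begin{equation}
 I,\qquad I+\tfrac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
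 I+\tfrac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.
 \label{eq:planar}
\end{equation}
Every planar basis of condition number at most $q$ has gap at least $c_0/q$,
for an absolute constant $c_0>0$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:universal}]
Let $t_1,\ldots,t_r$ be the rows of $T$, and put $v=T^{-1}e_1$. Choose a plane
$W$ containing $t_1$ and $v$, and a unit vector $w\in W$ orthogonal to $v$.
Place the family \eqref{eq:planar} on $W$, and let the component $Z_\perp$ in
$W^\perp$ be an independent standard Gaussian. The spectral range is $3$.

For $j\ne1$, the row $t_j$ is orthogonal to $v$. Hence
\[
 \langle t_j,Z\rangle^2
 =\bigl(\langle t_j,w\rangle|\langle w,Z\rangle|
 +\langle t_j,\widetilde Z_\perp\rangle\bigr)^2,\qquad
 \widetilde Z_\perp=\operatorname{sign}(\langle w,Z\rangle)\,Z_\perp .
\]
The vector $\widetilde Z_\perp$ is independent of the label and the planar
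component jointly. So $\En_T(Z)$ carries no more information about $Y$ than
the two energies $\langle t_1,Z\rangle^2$ and $\langle w,Z\rangle^2$. The
planar matrix with unit rows $t_1/|t_1|$ and $w$ has absolute determinant
$1/(|t_1||v|)\ge1/\kappa$. Its condition number is therefore at most
$2\kappa$, and $\Delta(T)\ge c_0/(2\kappa)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{What conditioning supplies}
For a white input, a nonorthogonal basis correlates the measured coordinates.
Their magnitudes then carry evidence about their relative signs.
Theorem~\ref{thm:stein} shows that below $\kappa_-$ this evidence cannot
combine into an estimate correlated with the whole input, however the
correlations are arranged. At large condition number, the basis
\eqref{eq:basis} imposes correlations strong enough to dominate those of the
regimes and the noise. This is why the same basis and the same reconstruction
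$\hat z$ work at every quality. Only the final quadratic score and its
intercept depend on the model.

\subsection{Scope and open questions}
We locate the critical value in \eqref{eq:critical} but do not determine it.
Proving $\kappa_c=\kappa_+$ would require showing that no structured basis
improves on the invariant design of Section~\ref{sec:transition}. We also do
not know whether $N(T)=O(r)$ holds throughout the range $\kappa<\kappa_c$.

Theorem~\ref{thm:universal} is sharp in $\kappa$ for a basis chosen before the
regimes. We have not optimized its dependence on $K$ or $\Lambda$. It concerns
known population laws and exactly computed energies of the noisy observation.
Its decoder solves a discrete minimization problem, for which we claim no
efficient algorithm.

\section{Conclusion}
\label{sec:conclusion}
The information in $r$ nonredundant energies changes order at a condition
number between $1.39$ and $1.94$. Below that interval, there are Gaussian
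regimes that no basis and no decoder can identify. Above it, a suitable basis
identifies the same regimes with vanishing error. As the permitted condition
number grows, one sparse basis becomes nearly sufficient for all centered
Gaussian regimes and observation qualities in a fixed spectral range, at the
optimal rate $1/\kappa$ and uniformly in the number of modes.

\end{document}
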